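\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\Sy}{\mathrm{S^+(p,n)}}
\newcommand{\Gr}{\mathrm{Gr(p,n)}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title{Monotone Karcher means of fixed-rank positive semi-definite matrices: two examples and a sharp obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geometric mean of positive definite matrices is a Karcher mean, whereas the rank-preserving geometric mean of Bonnabel, Collard and Sepulchre is not the Karcher mean of their metric. This paper determines how far another metric can close the gap. For $1<p<n$, the real $n\times n$ positive semi-definite matrices of rank $p$ carry a smooth Riemannian metric whose Karcher mean is monotone on nearby matrices if and only if $(p,n)=(3,4)$ or $(7,8)$. In these two cases, quaternions and octonions give Karcher means with all the properties of a rank-preserving geometric mean, except that orthogonal invariance is reduced to $\mathrm{SO(4)}$ and $\mathrm{Spin(7)}$. In the other cases a closed set must be removed. Its largest possible codimension is $2$ if $p\le n-2$, and is a Radon--Hurwitz number close to $2\log_2n$ if $p=n-1$. Finally, for $1<p<n$, no monotone and orthogonally invariant mean minimizes the sum of a smooth nondegenerate divergence over the data.
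\end{abstract}

\section{Introduction}

Filtering, interpolation and clustering of covariance or kernel matrices all rest on a notion of average. In the cone $\mathrm{P_n}$ of positive definite matrices, an average can be specified by a list of properties, as done by Ando, Li and Mathias \cite{alm}, or as the solution of a least squares problem. The two approaches are compatible. The Karcher mean of the affine-invariant metric has all the listed properties, monotonicity having been established by Lawson and Lim \cite{LL}.

For the set $\Sy$ of positive semi-definite matrices of size $n$ and rank $p$, Bonnabel, Collard and Sepulchre \cite{BCS} call a mean $M$ of $N$ matrices \emph{geometric} if it takes its values in $\Sy$ and has the following properties.
\begin{itemize}
\item[(P1')] Consistency with scalars. $M(A_1,\dots,A_N)=(A_1\cdots A_N)^{1/N}$ for commuting matrices with a common range.
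\item[(P2)] Joint homogeneity. Multiplying each $A_i$ by $\alpha_i>0$ multiplies $M$ by $(\alpha_1\cdots\alpha_N)^{1/N}$.
\item[(P3)] Permutation invariance.
\item[(P4)] Monotonicity. $M(A_1,\dots,A_N)\le M(B_1,\dots,B_N)$ whenever $A_i\le B_i$ for all $i$.
\item[(P5)] Continuity along decreasing sequences that converge in $\Sy$.
\item[(P6')] Invariance. $M$ commutes with the maps $A\mapsto\mu^2QAQ^T$, where $\mu>0$ and $Q\in\mathrm{O(n)}$.
\item[(P7')] Self-duality. $M$ commutes with the pseudo-inversion $A\mapsto A^\dag$.
\end{itemize}
They construct such a mean for matrices with sufficiently close ranges. They show that on projectors it is the Karcher mean of the metric of \cite{BS}, and they point out that elsewhere this Karcher mean differs from theirs and lacks elementary properties \cite[Section 5.2]{BCS}. Several other geometries have been studied on $\Sy$ \cite{VAV,MA}, or on the complement of a hypersurface in it \cite{NXS}. It is natural to hope that a better metric would reconcile the two approaches, as it does for $p=1$ and $p=n$.

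The present paper decides this question for all $1<p<n$ and $N\ge2$. Write $\lfloor\log_2n\rfloor=4a+b$ with $0\le b\le3$, and set
\begin{equation}\label{r:def}
r(p,n)=\begin{cases}2&\text{if }p\le n-2,\\ 8a+2^b&\text{if }p=n-1.\end{cases}
\end{equation}
The second value is the Radon--Hurwitz number of the largest power of two not exceeding $n$. It is within $2$ of $2\log_2n$. The results are as follows.
\begin{itemize}
\item On $\mathrm{S^+(3,4)}$ and $\mathrm{S^+(7,8)}$ there are complete metrics whose Karcher means are geometric, with $\mathrm{O(n)}$ replaced in (P6') by $\mathrm{SO(4)}$ and $\mathrm{Spin(7)}$ respectively. These means are defined wherever the mean of \cite{BCS} is (Proposition \ref{exc:prop}).
\item For every other pair $(p,n)$, no smooth metric on $\Sy$ has a Karcher mean that satisfies (P4), even for nearby matrices only. Neither invariance nor completeness is assumed. Such a metric exists after removing a suitable closed set of codimension $r(p,n)$, and no closed set of larger codimension will do (Propositions \ref{sharp:prop} and \ref{main:prop}).
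\item Replacing the squared distance by an arbitrary smooth nondegenerate divergence gives no further pair $(p,n)$, as long as the mean satisfies (P4) and (P7'). For no $1<p<n$ does it give a mean satisfying (P4) and (P6') (Proposition \ref{div:prop}). In particular, the mean of \cite{BCS} minimizes no such cost.
\end{itemize}

Besides \cite{BCS,BS}, the closest earlier work known to us is that of P\'alfia \cite{palfia}. He determined the Kubo--Ando means that come from the geodesics of an affine connection, and used holonomy to decide which of these connections are metric. That work concerns congruence invariant means in full rank. Viewing the matrix order as a field of cones is an idea we take from Mostajeran and Sepulchre \cite{MS}. The connection attached to a divergence is due to Eguchi \cite{eguchi}. The two examples use the classical parallelisms of the spheres $S^3$ and $S^7$ \cite{CS}, and the lower bound in corank one uses a theorem of Adams \cite{adams}.

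The paper is organized in the following way. Section 2, which is expository, recalls how a variational mean defines a connection. Section 3 shows that monotonicity forces the vector bundle formed by the ranges to be flat. Section 4 goes in the opposite direction and builds means from flat structures. Section 5 proves that these constructions are optimal. Section 6 applies the results to existing metrics and means.

\subsection{Notation}
\begin{itemize}
\item Throughout, $1<p<n$, $N\ge2$ and $t=1/N$. Matrices are real, and smooth means $C^\infty$.
\item $\Gr$ is the Grassmann manifold with its natural metric. It is identified with the set of orthogonal projectors in $\Sy$. The map $\pi:\Sy\to\Gr$ sends $A$ to its range $\mathrm{span}(A)$.
\item $\cT$ is the vector bundle, over $\Sy$ or $\Gr$, whose fiber at $A$ is $\mathrm{span}(A)$. It is \emph{flat} over an open set if it has there a connection of zero curvature or, equivalently, local frames related by locally constant matrices.
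\item $\cV_A$ is the space of symmetric matrices with range contained in $\mathrm{span}(A)$, and $K_A\subset\cV_A$ is its positive semi-definite cone. Thus $\cV=\ker d\pi=\mathrm{Sym}^2\cT$. Its elements are called vertical.
\item $\mathrm{ls}$ is the Karcher mean of the affine-invariant metric $g^{P_p}$ of $\mathrm{P_p}$.
\item The curvature of a connection is $[\nabla_\xi,\nabla_\eta]-\nabla_{[\xi,\eta]}$.
\end{itemize}

\section{A variational viewpoint: means as minimizers}

\subsection{Karcher means and divergences}

Let $\cU\subset\Sy$ be open. A \emph{divergence} on $\cU$ is a smooth function $c(X,A)$, defined near the diagonal of $\cU\times\cU$, such that $X\mapsto c(X,A)$ has a critical point with positive definite Hessian at $X=A$. If $A_1,\dots,A_N$ are close to a point of $\cU$, the implicit function theorem shows that
$$X\mapsto\sum_{i=1}^Nc(X,A_i)$$
has exactly one critical point near that point. It is a local minimizer and depends smoothly on the data. We denote it by $M(A_1,\dots,A_N)$ and call it the mean of $c$. When $c=d^2/2$ for a Riemannian distance $d$, this is the Karcher mean, and for close enough data it is the global minimizer.

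We say that $M$ has a property \emph{locally} if every point of $\cU$ has a neighborhood such that the property holds for data in that neighborhood. Our obstructions only assume local properties, so they do not depend on how the mean of distant matrices is defined.

\subsection{The connection of a mean}

Put $m(x,y)=M(x,\dots,x,y)$. The next lemma is essentially contained in \cite{eguchi}.

\begin{lem}\label{conn:lem}
A divergence determines a Riemannian metric $g$ and a torsion-free connection $\nabla$ such that $\nabla g$ is totally symmetric and, in every chart,
\begin{equation}\label{exp:eq}
m(x,x+v)=x+tv+\tfrac12t(1-t)\Gamma_x(v,v)+O(|v|^3),
\end{equation}
where $\Gamma$ denotes the Christoffel symbols of $\nabla$. For a Karcher mean, $\nabla$ is the Levi-Civita connection.
\end{lem}

\begin{proof}
Denote by subscripts the derivatives of $c$ on the diagonal, those in $X$ before a bar and those in $A$ after it. Differentiating $c_{k|}=0$ along the diagonal gives $c_{kj|}=-c_{k|j}$. Call this matrix $g_{kj}$, and define $\Gamma$ by $\sum_lg_{kl}\Gamma^l_{ij}=-c_{k|ij}$. By the chain rule, $\Gamma$ transforms as a torsion-free connection. We find $\nabla_ig_{kj}=-c_{ki|j}+c_{j|ik}$, which is symmetric in $i,k$, hence in all three indices.

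The differential of $c(\cdot,z+\alpha)$ at $z$ is $-g_z(\alpha+\frac12\Gamma_z(\alpha,\alpha),\cdot)+O(|\alpha|^3)$. So $z=m(x,x+v)$ satisfies
$$(1-t)\big(\alpha+\tfrac12\Gamma_z(\alpha,\alpha)\big)+t\big(\beta+\tfrac12\Gamma_z(\beta,\beta)\big)=O(|v|^3)$$
with $\alpha=x-z$ and $\beta=x+v-z$. To first order $\alpha=-tv$ and $\beta=(1-t)v$, and \eqref{exp:eq} follows. For a Karcher mean, $m(x,y)$ is the point of parameter $t$ on the geodesic from $x$ to $y$. That point has the expansion \eqref{exp:eq} with the Levi-Civita symbols.
\end{proof}

By \eqref{exp:eq}, $\nabla$ depends only on the mean. It is therefore preserved by every diffeomorphism that locally commutes with $M$.

\section{A geometric viewpoint: monotonicity as flatness}

\subsection{The order is parallel}

\begin{lem}\label{par:lem}
If the mean of a divergence is locally monotone, then parallel transport for $\nabla$ along a curve from $A$ to $B$ maps $K_A$ onto $K_B$.
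\end{lem}

\begin{proof}
Let $x,y$ be close and $H\in K_y$. For small $s>0$ the matrix $y+sH$ lies in $\cU$, and $m(x,y+sH)\ge m(x,y)$. Two comparable matrices of $\Sy$ have the same range, so the difference lies in $K_{m(x,y)}$. Letting $s\to0$ gives
\begin{equation}\label{pos:eq}
\partial_ym(x,y)\,K_y\subset K_{m(x,y)}.
\end{equation}
Work in a chart. Since $\partial_xm=(1-t)I$ on the diagonal, every $z$ near $y$ equals $m(x,y)$ for some $x$, and $z-y=-(1-t)(y-x)+O(|z-y|^2)$. By \eqref{exp:eq}, the linear map
$$t^{-1}\partial_ym(x,y)=I-\Gamma_y(z-y,\cdot)+O(|z-y|^2)$$
sends $K_y$ into $K_z$. The error term is locally uniform.

Cut a smooth curve $\gamma$ from $A$ to $B$ into $k$ pieces of length $O(1/k)$ and compose the corresponding maps. Up to an error $O(1/k^2)$ per step, this is the Euler scheme for $\dot H=-\Gamma(\dot\gamma,H)$. The composition thus converges to the parallel transport, which maps $K_A$ into the closed cone $K_B$. Reversing the curve gives equality.
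\end{proof}

When the conclusion of the lemma holds we say that $K$ is parallel. Then $\cV=K-K$ is parallel too. The Lie algebra of the linear automorphism group of the positive semi-definite cone consists of the maps $H\mapsto bH+Hb^T$, with $b\in\RR^{p\times p}$ uniquely determined \cite{FK}. So $K$ is parallel exactly when $\nabla$ preserves $\cV$ and is induced on $\cV=\mathrm{Sym}^2\cT$ by a connection on $\cT$. This connection is unique, and we denote it by $\nabla$ as well. Its curvature $\Omega$ is related to the curvature $R$ of the tangent bundle by
\begin{equation}\label{RO:eq}
R(\xi,\eta)H=\Omega(\xi,\eta)H+H\,\Omega(\xi,\eta)^T,\qquad H\in\cV.
\end{equation}

\subsection{The case of a Karcher mean}

\begin{prop}\label{flat:prop}
If an open set $\cU\subset\Sy$ carries a Riemannian metric whose Karcher mean is locally monotone, then $\cT$ is flat over $\cU$.
\end{prop}

We may assume that $\cU$ is connected. By Lemma \ref{par:lem}, $K$ is parallel for the Levi-Civita connection, and the proposition follows from two lemmas. The first computes $\Omega$ up to a constant. The second determines the sign of the constant and uses it to cancel the curvature.

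Both involve the following objects. The orthogonal complement $\cH$ of $\cV$ is parallel. Let $E_A$ be the centroid of the convex body $\{H\in K_A:g(H,H)\le1\}$. It is interior to $K_A$, and it is preserved by parallel transport, so $E$ is a smooth parallel section of $\cV$. Regard vertical vectors as symmetric maps $\cT^*\to\cT$. Then $E$ is invertible, and
$$\theta(\xi)=\xi^{v}E^{-1},$$
where $\xi^v$ is the vertical component of $\xi$, is a parallel one-form with values in $\mathrm{End}(\cT)$.

\begin{lem}\label{curv:lem}
Suppose that $\cU$ is connected and that $K$ is parallel for the Levi-Civita connection of $g$. Then there is a constant $\kappa$ such that
\begin{equation}\label{curv:eq}
\Omega(\xi,\eta)=\kappa\,[\theta(\xi),\theta(\eta)]
\end{equation}
for all tangent vectors $\xi,\eta$.
\end{lem}

\begin{proof}
\emph{Horizontal directions.} Let $\xi\in\cH$ and $H,L\in\cV$. By the first Bianchi identity, $R(H,L)\xi=-R(L,\xi)H-R(\xi,H)L$. The left side is in $\cH$ and the right side in $\cV$, so both vanish. Hence $g(R(\xi,\eta)H,L)=g(R(H,L)\xi,\eta)=0$ for all $\eta$, that is, $\Omega(\xi,\cdot)=0$. It remains to compute $\Omega$ on the fibers of $\pi$.

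\emph{The connection on a fiber.} Choosing a basis of the common range identifies a fiber with an open subset of $\mathrm{P_p}$, and $\cT$ with $\RR^p$. Write $\nabla_H=D_H+b(H)$ on $\cT$, where $D$ is the ordinary derivative. The absence of torsion reads
$$b(H)L+Lb(H)^T=b(L)H+Hb(L)^T.$$
The solution of this equation is classical (it is a first prolongation in the sense of \cite{KN}), and we recall it. Take $H=xx^T$ and $L=yy^T$ with $x,y$ independent. For every vector $w$,
\begin{equation}\label{fac:eq}
\langle b(xx^T)y,w\rangle\langle y,w\rangle=\langle b(yy^T)x,w\rangle\langle x,w\rangle .
\end{equation}
Unique factorization of polynomials in $w$ shows that $b(xx^T)y\in\RR x$. By continuity this holds for all $y$, so $b(xx^T)=-x\,\ell(x)^T$ for $x\neq0$. The functions $q_{ij}=x_i\ell_j(x)$ are quadratic forms with $x_1q_{2j}=x_2q_{1j}$. Thus $x_1$ divides $q_{1j}$, and $\ell$ is linear. We obtain $b(H)=-HC$ for a matrix $C$, which is symmetric by \eqref{fac:eq} and depends smoothly on the point. The curvature is then
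$$\Omega(H,L)=H\Psi(L)-L\Psi(H),\qquad\text{where }\Psi(H)=D_HC+CHC .$$

\emph{The curvature on a fiber.} Fix a point and choose the basis so that $E=I$ there. As $E$ is parallel, \eqref{RO:eq} shows that $\Omega(H,L)$ is skew-symmetric. As $\Psi(H)$ is symmetric, this means
$$H\Psi(L)+\Psi(L)H=L\Psi(H)+\Psi(H)L.$$
Taking $L=I$ gives $2\Psi(H)=HB+BH$ with $B=\Psi(I)$. Substituting back gives $[[H,L],B]=0$ for all symmetric $H,L$. The commutators $[H,L]$ span the skew-symmetric matrices, so the symmetric matrix $B$ commutes with $\mathrm{SO(p)}$ and equals $\kappa I$ for some $\kappa$. In an arbitrary basis, with $F=E^{-1}$, we have $\Psi(H)=\kappa FHF$. This is \eqref{curv:eq}, with $\kappa$ a smooth function on $\cU$.

\emph{The function $\kappa$ is constant.} On a fiber, the formula for $\Psi$ and the equation $\nabla E=0$ read
$$D_HC=\kappa FHF-CHC,\qquad D_HF=-FHC-CHF.$$
For constant $H,L$ they give
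\begin{align*}
D_LD_HC={}&(D_L\kappa)FHF+CLCHC+CHCLC-\kappa\,(FLCHF+FHCLF)\\
&-\kappa\,(CLFHF+CHFLF+FHFLC+FLFHC).
\end{align*}
The left side is symmetric in $H,L$, and so is the sum of the terms after the first. Hence $(D_L\kappa)H=(D_H\kappa)L$, and taking $H,L$ independent shows that $d\kappa$ vanishes on $\cV$. Finally, since $\theta$ is parallel, the second Bianchi identity for \eqref{curv:eq} says that the cyclic sum of $d\kappa(\xi)[\theta(\eta),\theta(\zeta)]$ is zero. Take $\xi\in\cH$, and $\eta,\zeta\in\cV$ with $[\theta(\eta),\theta(\zeta)]\ne0$, which is possible as $p\ge2$. We get $d\kappa(\xi)=0$.
\end{proof}

\begin{lem}\label{sign:lem}
In the setting of Lemma \ref{curv:lem}, suppose that the Karcher mean is monotone near one point $A$. Then $\kappa\le0$, and $\cT$ is flat over $\cU$.
\end{lem}

\begin{proof}
Suppose $\kappa>0$. Choose a basis of $\cT_A$ in which $E=I$. Let $\gamma:[0,1]\to\cU$ be the geodesic from $A$ with vertical initial velocity $H=h\,e_1e_1^T$, where $h>0$ is small, and transport the basis along $\gamma$. By \eqref{RO:eq} and \eqref{curv:eq}, vertical Jacobi fields satisfy
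$$\ddot V+\kappa\,[[V,H],H]=0 .$$
In particular $\ddot V_{11}=\ddot V_{22}=0$ and $\ddot V_{12}=-\tau^2V_{12}$, where $\tau=h\sqrt\kappa$. Take the solution with $V(0)=0$ and $V(1)=(e_1+e_2)(e_1+e_2)^T$. Since $m(A,\gamma(1))=\gamma(t)$, the map $\partial_ym$ sends $V(1)$ to $V(t)$, and $V(t)\ge0$ by \eqref{pos:eq}. But
$$V_{11}(t)=V_{22}(t)=t,\qquad V_{12}(t)=\frac{\sin t\tau}{\sin\tau}>t,$$
a contradiction. So $\kappa\le0$.

Consider now the connection $\nabla+\sqrt{-\kappa}\,\theta$ on $\cT$. The form $\theta$ is parallel and there is no torsion, so its covariant exterior derivative vanishes. The curvature of the new connection is therefore $\Omega(\xi,\eta)-\kappa[\theta(\xi),\theta(\eta)]=0$.
\end{proof}

\subsection{The case of a divergence}

For a general divergence, $g$ need not be parallel and the section $E$ is not available. A symmetry of the mean can be used instead. The divergence itself is not required to have this symmetry.

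\begin{prop}\label{sym:prop}
Let $\cO\subset\Gr$ be open, and let $M$ be the mean of a divergence on $\pi^{-1}(\cO)$. Suppose that $M$ is locally monotone, and that either
\begin{itemize}
\item[(a)] $M$ is locally self-dual, or
\item[(b)] $\cO=\Gr$ and $M$ is locally $\mathrm{SO(n)}$-invariant.
\end{itemize}
Then the restriction of the connection $\nabla$ of $\cT$ to the projectors in $\cO$ has zero curvature.
\end{prop}

\begin{proof}
The group of symmetries in (a) or (b) is compact and preserves $\nabla$. The total symmetry of $\nabla g$ is a linear condition on $g$. After averaging, we may thus assume that $g$ is invariant.

At a projector $P$, the spaces $T_P\Gr$ and $\cV_P$ are then orthogonal. In case (a), they are the eigenspaces of the differential of $A\mapsto A^\dag$ for the eigenvalues $1$ and $-1$. In case (b), consider the group $\mathrm{SO(p)}$ of rotations of $\mathrm{span}(P)$. The first space is a sum of copies of $\RR^p$. The second is the sum of the trivial representation and of the traceless symmetric matrices. For $p\ge2$ these three real representations are irreducible and pairwise inequivalent, which gives the orthogonality.

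The rest is a form of the duality of connections in information geometry \cite{AN}. Let $(V_i)$ be a local frame of $\cV$. By Lemma \ref{par:lem} we can write $\nabla V_i=\sum_j\omega_{ij}V_j$. Put $\alpha_i=g(V_i,\cdot)$. Since $\nabla$ is torsion-free and $\nabla g$ is symmetric,
$$d\alpha_i(\xi,\eta)=g(\nabla_\xi V_i,\eta)-g(\nabla_\eta V_i,\xi),\quad\text{that is,}\quad d\alpha_i=\sum_j\omega_{ij}\wedge\alpha_j .$$
Differentiating again gives $\sum_jR_{ij}\wedge\alpha_j=0$, where the two-forms $R_{ij}$ are defined by $RV_i=\sum_jR_{ij}V_j$. Evaluate this on $\xi,\eta\in T_P\Gr$ and $H\in\cV_P$. The $\alpha_j$ vanish on $\xi$ and $\eta$, so $g(R(\xi,\eta)V_i,H)=0$. Hence $R(\xi,\eta)$ vanishes on $\cV_P$, and $\Omega(\xi,\eta)=0$.
\end{proof}

\section{Monotone Karcher means of $N$ matrices}

\subsection{The mean of a flat structure}

\begin{prop}\label{conv:prop}
Let $\cO\subset\Gr$ be open. Then $\pi^{-1}(\cO)$ carries a Riemannian metric with a locally monotone Karcher mean if and only if $\cT$ is flat over $\cO$. If the flat structure is given by orthonormal frames, the mean can be taken to satisfy locally (P1'), (P2)--(P5) and (P7').
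\end{prop}

\begin{proof}
Necessity is Proposition \ref{flat:prop}, restricted to the projectors. Conversely, cover $\cO$ by open sets $\mathcal B$ with frames $W\mapsto Y(W)\in\RR^{n\times p}$ related by locally constant matrices. The map $(W,S)\mapsto Y(W)SY(W)^T$ identifies $\mathcal B\times\mathrm{P_p}$ with $\pi^{-1}(\mathcal B)$. Give it the product of the Grassmann metric and of $g^{P_p}$. A change of frame acts on $S$ by a constant congruence, which is an isometry, so these metrics agree on overlaps.

The Karcher mean of nearby matrices $A_i=Y(W_i)S_iY(W_i)^T$ is
\begin{equation}\label{mean:eq}
M(A_1,\dots,A_N)=Y(\bar W)\ \mathrm{ls}(S_1,\dots,S_N)\ Y(\bar W)^T,
\end{equation}
where $\bar W$ is the Karcher mean of the $W_i$. An inequality $A_i\le B_i$ means that the two matrices have the same first coordinate and ordered second coordinates. So (P4) follows from the monotonicity of $\mathrm{ls}$ \cite{LL}. Likewise (P2), (P3) and (P5) follow from the homogeneity, symmetry and continuity of $\mathrm{ls}$. For an orthonormal frame, $(YSY^T)^\dag=YS^{-1}Y^T$ and $(YSY^T)(YS'Y^T)=YSS'Y^T$. So (P7') and (P1') are inherited from $\mathrm{ls}$ too.
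\end{proof}

\subsection{Means in $\mathrm{S^+(3,4)}$ and $\mathrm{S^+(7,8)}$}

Let $n=4$ or $8$ and $p=n-1$. Identify $\RR^n$ with the quaternions or the octonions, and let $J_1,\dots,J_p$ be the right multiplications by the standard imaginary units. These matrices are orthogonal, skew-symmetric, and anticommute. For a unit vector $u$, the columns of
$$Y_u=[J_1u,\dots,J_pu]$$
form an orthonormal basis of $u^\perp$. For instance, when $n=4$,
$$Y_u=\begin{pmatrix}-u_1&-u_2&-u_3\\u_0&-u_3&u_2\\u_3&u_0&-u_1\\-u_2&u_1&u_0\end{pmatrix}.$$
Since $Y_{-u}=-Y_u$, the map $(\pm u,S)\mapsto Y_uSY_u^T$ is a diffeomorphism from $\RR\mathrm P^{p}\times\mathrm{P_p}$ onto $\Sy$. We give $\Sy$ the product metric.

\begin{prop}\label{exc:prop}
This metric is complete. The sum of the squared distances to $A_1,\dots,A_N$ has a unique global minimizer whenever the ranges have a unique Karcher mean in $\Gr$. On this whole domain the minimizer satisfies (P1'), (P2)--(P5) and (P7'). It satisfies (P6') for all $\mu>0$ and all $Q\in\mathrm{SO(4)}$ if $n=4$, or all $Q\in\mathrm{Spin(7)}\subset\mathrm{SO(8)}$ if $n=8$.
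\end{prop}

\begin{proof}
Both factors are complete, and the squared distance is the sum of their squared distances. So the minimizer is given by \eqref{mean:eq}, with no restriction on the $S_i$. The properties other than (P6') follow as in Proposition \ref{conv:prop}, and scalings are isometries.

Let $Q$ be an orthogonal matrix that normalizes the linear span of the $J_k$. The $J_k$ are orthogonal and of equal norm for the trace inner product, so $Q^TJ_kQ=\sum_lO_{lk}J_l$ with $O\in\mathrm{O(p)}$. Then $Y_{Qu}=QY_uO$, and $A\mapsto QAQ^T$ becomes the isometry
$$(\pm u,S)\mapsto(\pm Qu,\,O^TSO).$$
For $n=4$, each $Q\in\mathrm{SO(4)}$ has the form $x\mapsto q_1x\bar q_2$ with unit quaternions $q_1,q_2$. If $J$ is the right multiplication by an imaginary $w$, then $Q^TJQ$ is the right multiplication by $\bar q_2wq_2$. So $Q$ normalizes the span. For $n=8$, the anticommutation relations show that the right multiplication by any imaginary unit vector normalizes the span. The even products of these matrices form the group $\mathrm{Spin(7)}$.
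\end{proof}

This mean agrees with that of \cite{BCS} on projectors, and on matrices with a common range when $\mathrm{ls}$ is used in both. It compares matrices with different ranges in another way. The minimal rotation used in \cite{BCS} fixes the intersection of the two ranges. The map $Y_vY_u^T$ instead turns every vector of $u^\perp$ through the angle between $u$ and $v$.

\subsection{Means in the other cases}

\begin{prop}\label{sharp:prop}
Let $(p,n)\ne(3,4),(7,8)$. There is an algebraic subset $Z_0\subset\Gr$ of codimension $r(p,n)$ such that the complement of $\pi^{-1}(Z_0)$ carries a Riemannian metric whose Karcher mean satisfies locally (P1'), (P2)--(P5) and (P7').
\end{prop}

\begin{proof}
By Proposition \ref{conv:prop}, it suffices to find orthonormal frames outside $Z_0$ that are related by locally constant matrices.

Suppose $p\le n-2$. Let $Z_0$ be the set of subspaces $W$ on which the projections of $e_1,\dots,e_{p-1}$ are linearly dependent. It is a Schubert variety of codimension $2$, defined by the loss of rank of a $p\times(p-1)$ matrix. Outside $Z_0$, the Gram--Schmidt process gives $p-1$ orthonormal vectors of $W$. The last vector is determined up to sign, so the frames are related by $\mathrm{diag}(1,\dots,1,\pm1)$.

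Suppose $p=n-1$, and put $q=2^{\lfloor\log_2n\rfloor}$ and $r=r(p,n)$. By the Radon--Hurwitz theorem \cite{radon}, there is a linear map $J:\RR^r\to\RR^{q\times q}$ with $J(x)^TJ(x)=|x|^2I$. Regard $\RR^r\subset\RR^q\subset\RR^n$ as coordinate subspaces. After multiplying $J$ on the left by a fixed orthogonal matrix, we have $J(x)e_1=x$. For a unit vector $x\in\RR^r$, the matrix
$$Y_x=[J(x)e_2,\dots,J(x)e_q,e_{q+1},\dots,e_n]$$
is an orthonormal frame of $x^\perp\subset\RR^n$. It satisfies $Y_{-x}=Y_x\Delta$ with $\Delta=\mathrm{diag}(-I_{q-1},I_{n-q})$.

Let $Z_0$ consist of the hyperplanes that contain $\RR^r$. It has codimension $r$. For $u^\perp\notin Z_0$ with $|u|=1$, let $x$ be the normalized projection of $u$ on $\RR^r$, and set
$$\tilde Y_u=\Big(I-\frac{(u+x)(u+x)^T}{1+u^Tx}\Big)Y_x .$$
The first factor is a reflection that sends $x$ to $-u$, and it is unchanged when $u$ is replaced by $-u$. So $\tilde Y_u$ is an orthonormal frame of $u^\perp$, and $\tilde Y_{-u}=\tilde Y_u\Delta$.
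\end{proof}

\section{Optimality of the proposed means}

\subsection{A lower bound on the set to be removed}

\begin{prop}\label{main:prop}
Let $1<p<n$, $N\ge2$ and $(p,n)\ne(3,4),(7,8)$. Let $Z\subset\Sy$ be a closed set whose complement carries a smooth Riemannian metric with a locally monotone Karcher mean. Then $Z$ has nonzero Hausdorff measure in dimension $\dim\Sy-r(p,n)$. In particular, $Z$ is not empty.
\end{prop}

By Proposition \ref{flat:prop}, $\cT$ is flat outside $Z$, and this is all that will be used. The first of the two lemmas below finds a submanifold of dimension $r(p,n)$ over which $\cT$ is not flat. The second moves it around to bound the size of $Z$.

\begin{lem}\label{test:lem}
If $(p,n)\ne(3,4),(7,8)$, there is a compact submanifold $\Sigma\subset\Gr$ of dimension $r=r(p,n)$ such that $\cT|_\Sigma$ has no connection of zero curvature.
\end{lem}

\begin{proof}
Suppose $p\le n-2$. Embed $\mathbb C^2\oplus\RR^{p-2}$ in $\RR^n$, and let $\Sigma$ consist of the subspaces $\ell\oplus\RR^{p-2}$, where $\ell$ is a complex line. It is a two-sphere, so a flat bundle over it is trivial. But $\cT|_\Sigma$ is the sum of the Hopf bundle and a trivial bundle. Its second Stiefel--Whitney class is the reduction modulo $2$ of the first Chern class of the Hopf bundle, which is nonzero \cite{MiS}.

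Suppose $p=n-1$, and identify $\Gr$ with $\RR\mathrm P^{n-1}$ by taking normal lines. Since $n\ge3$ and $n\ne4,8$, we have $2\le r\le n-1$. Let $\Sigma$ be a linear $\RR\mathrm P^r$, and let $\Lambda$ be its tautological line bundle, so that $\cT\oplus\Lambda$ is trivial over $\Sigma$.

We use the following theorem of Adams \cite[Theorem 7.4]{adams}. The group $\widetilde{KO}(\RR\mathrm P^r)$ is cyclic of order $2^{\phi(r)}$ and is generated by $\Lambda-1$, where $\phi(r)$ counts the integers from $1$ to $r$ that are congruent to $0,1,2$ or $4$ modulo $8$. For $r=8a+2^b$ as in \eqref{r:def}, we have $\phi(r)=4a+b+1$, so that $2^{\phi(r)}>n$.

The fundamental group of $\Sigma$ has order two. If $\cT|_\Sigma$ were flat, it would therefore be the sum of $j$ copies of $\Lambda$ and a trivial bundle, with $0\le j\le n-1$. Then $(j+1)(\Lambda-1)=0$ with $1\le j+1\le n<2^{\phi(r)}$, which is impossible.
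\end{proof}

\begin{lem}\label{size:lem}
Let $(p,n)\ne(3,4),(7,8)$. If $Z\subset\Sy$ is closed and $\cT$ is flat outside $Z$, then $Z$ has nonzero Hausdorff measure in dimension $s=\dim\Sy-r(p,n)$.
\end{lem}

\begin{proof}
Consider the map
$$\Phi:\mathrm{Gl(n)}\times\Sigma\to\Sy,\qquad\Phi(G,P)=GPG^T .$$
Each $G$ maps $\mathrm{span}(P)$ isomorphically onto $\mathrm{span}(GPG^T)$, so the pull-back of $\cT$ by $\Phi(G,\cdot)$ is isomorphic to $\cT|_\Sigma$. By Lemma \ref{test:lem}, the image of $\Phi(G,\cdot)$ meets $Z$ for every $G$. In other words, $\Phi^{-1}(Z)$ projects onto $\mathrm{Gl(n)}$.

The action of $\mathrm{Gl(n)}$ on $\Sy$ is transitive, so $\Phi$ is a submersion. Its fibers have dimension $n^2-s$. Locally, $\Phi^{-1}(Z)$ is thus the product of a piece of $Z$ and a cube of dimension $n^2-s$. If $Z$ had zero $s$-dimensional measure, then $\Phi^{-1}(Z)$ and its projection would have zero $n^2$-dimensional measure. This is a contradiction.
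\end{proof}

\subsection{Divergences and invariance}

The next proposition extends the lower bound beyond Riemannian distances. It also shows that $\mathrm{SO(4)}$ and $\mathrm{Spin(7)}$ in Proposition \ref{exc:prop} cannot be replaced by $\mathrm{O(4)}$ and $\mathrm{SO(8)}$, whatever the metric.

\begin{prop}\label{div:prop}
Let $1<p<n$ and $N\ge2$.
\begin{itemize}
\item[(i)] Let $(p,n)\ne(3,4),(7,8)$, and let $Z=\pi^{-1}(Z_0)$ with $Z_0$ closed. If the complement of $Z$ carries a divergence whose mean is locally monotone and locally self-dual, then the conclusion of Proposition \ref{main:prop} holds.
\item[(ii)] There is a divergence on $\Sy$ whose mean is locally monotone and locally $\mathrm{SO(n)}$-invariant if and only if $(p,n)=(3,4)$.
\item[(iii)] There is no divergence on $\Sy$ whose mean is locally monotone and locally $\mathrm{O(n)}$-invariant.
\end{itemize}
\end{prop}

\begin{proof}
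(i) By Proposition \ref{sym:prop}, $\cT$ is flat over the complement of $Z_0$, hence over the complement of $Z$. Apply Lemma \ref{size:lem}.

(ii) Proposition \ref{exc:prop} gives the example. Conversely, Proposition \ref{sym:prop} provides an $\mathrm{SO(n)}$-invariant connection of zero curvature on $\cT$ over $\Gr$. By Lemma \ref{test:lem}, only the case $(7,8)$ remains to be excluded. The pull-back of $\cT$ by $u\mapsto u^\perp$ is the tangent bundle of $S^7$. Its parallel sections form a space of dimension $7$, on which $\mathrm{SO(8)}$ acts. This action is trivial, because $\mathfrak{so}(8)$ is simple and has larger dimension than $\mathfrak{so}(7)$. The parallel sections are thus $\mathrm{SO(8)}$-invariant vector fields on $S^7$. Such fields vanish, a contradiction.

(iii) Over $\Gr$, the connection $\nabla$ of $\cT$ is now $\mathrm{O(n)}$-invariant and has zero curvature. Let $\nabla^0$ be the connection obtained by differentiating in $\RR^n$ and projecting on $\cT$. The difference $\nabla-\nabla^0$ is an invariant one-form with values in $\mathrm{End}(\cT)$. The reflection $2P-I$ fixes $P$, acts as the identity on $\mathrm{span}(P)$, and acts as $-1$ on $T_P\Gr$. So the difference vanishes.

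However, the curvature of $\nabla^0$ is $P[\xi,\eta]P$. Take orthonormal vectors $x,y\in\mathrm{span}(P)$ and a unit vector $z\in\ker P$. For $\xi=xz^T+zx^T$ and $\eta=yz^T+zy^T$, this curvature equals $xy^T-yx^T\ne0$.
\end{proof}

\section{Application to existing metrics and means}

The metrics of \cite{BS,VAV,MA} are real analytic. For such metrics, the failure of monotonicity cannot be avoided by confining the data to a favorable region.

\begin{prop}
Let $1<p<n$, $N\ge2$ and $(p,n)\ne(3,4),(7,8)$. The Karcher mean of a real analytic Riemannian metric on $\Sy$ violates (P4) in every nonempty open set.
\end{prop}

\begin{proof}
Otherwise $K$ is parallel on some nonempty open set, by Lemma \ref{par:lem}. In an analytic frame of $\cT$, this says that the Levi-Civita connection preserves $\cV$ and acts on it by maps $H\mapsto bH+Hb^T$. These are linear conditions on the connection coefficients, which are analytic. As $\Sy$ is connected, they hold everywhere. Lemmas \ref{curv:lem} and \ref{sign:lem} then show that $\cT$ is flat over $\Sy$, contrary to Lemma \ref{test:lem}.
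\end{proof}

The mean of \cite{BCS} is monotone and $\mathrm{O(n)}$-invariant \cite[Proposition 5]{BCS}. By Proposition \ref{div:prop}(iii), for $1<p<n$ it cannot coincide on nearby matrices with the mean of any divergence, and neither can any other mean with these two properties. The construction in \cite{BCS} first averages the ranges and then averages within the mean range. These two steps cannot be merged into the minimization of a single sum $\sum_ic(X,A_i)$ with $c$ a divergence.

Two questions are not settled here. Proposition \ref{div:prop} assumes a symmetry of the mean, and we do not know whether monotonicity alone gives the same obstruction for general divergences, as it does for Riemannian metrics. Costs that are not smooth on the diagonal, such as squared Finsler distances, are not covered.

\end{document}
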